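# The price of unmonitored loads in reactive power feedback control for loss minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider microgenerators that must minimize distribution losses, under voltage and reactive power limits, while measuring only their own voltages. This is known to be possible when all lines have the same X/R ratio. We determine what is possible otherwise. For every grid, radial or meshed, we compute in the linearized model the smallest factor over the optimal losses that any strategy can guarantee, and we attain it with a distributed algorithm. If the impedance angles lie in $[\alpha,\beta]$, its largest value is exactly
$$\cos^2\tfrac{\alpha+\beta}{2}\,\big/\,(\cos\alpha\cos\beta).$$
The feedback law of Bolognani, Carli, Cavraro and Zampieri attains this constant if its gains are computed from the reactances. With the original gains, its losses can exceed the optimum by a factor exponential in the feeder length, for any $\alpha<\beta$. We also find the sharp constant for voltage magnitude measurements, and extend the phasor bounds to equilibria of the exact AC model.

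## I. Introduction

Microgenerators can reduce distribution losses by supplying reactive power close to where it is consumed. The best injections solve an optimal reactive power flow (ORPF) problem. That problem depends on every demand in the grid, and most demands are not monitored.

Building on [2], [3], Bolognani, Carli, Cavraro and Zampieri [1] showed that the voltage phasors at the microgenerators can replace the missing data. In a linearized model, their distributed feedback law converges to the ORPF solution. The proof assumes that all lines have the same X/R ratio, and the heterogeneous case is examined only by simulation.

Later controllers allow heterogeneous lines but change the objective. Those of [4], [5] use a quadratic form in the reactance matrix, which represents losses only on homogeneous grids, and that of [6] minimizes separable generation costs. Distributed solvers for the actual losses, such as [7], need data from all buses. Feedback optimization has also been combined with state estimation [8], and its error under an inexact Jacobian has been bounded [9, Prop. 4]. Loss-minimizing dispatch is related to partitions of the admittance matrix in [10]. To our knowledge, no earlier work determines how well the losses can be minimized from the measurements of [1].

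In this paper we ask how much loss is unavoidable because the loads are unmonitored, and whether any controller does better than the law of [1]. We obtain the following answers.

- The unavoidable factor, which we call the *price* of the grid, is an explicit eigenvalue. A neighbor-to-neighbor algorithm attains it.
- The largest price depends only on the range of X/R ratios, and not on size, topology or limits. For the range of the IEEE 37 feeder it is $1.0054$ with phasors and $5$ with magnitudes only.
- With gains computed from the reactances, the law of [1] attains this constant. No centralized or randomized strategy has a better worst case.
- With the original gains, no constant factor holds.

Several tools are borrowed. Choosing the least-norm state consistent with the data is the classical device of optimal recovery [11], and worst-case losses due to incomplete measurements are studied in self-optimizing control [12]. Lemma 3 computes an operator angle in the sense of Gustafson [13]. The sparse inverse of the reactance matrix is used as a gain in [5]. The closest matrix inequality that we know is Lin's bound on Schur complements of sectorial matrices [14, proof of Thm. 3.1]. Combined with our Theorem 1, it bounds the price by $1/\cos^2\beta$, which does not tend to $1$ as the grid becomes homogeneous.

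Sections II–IV set up the model, and Section V computes the price. Section VI presents two algorithms, which are analyzed in Section VII. Section VIII evaluates the constants and Section IX concludes. The longer proofs are in the appendices.

## II. Mathematical preliminaries and notation

For a complex vector $x$, we write $\bar x$ for its conjugate, $x^*$ for its conjugate transpose, and $\|x\|_2$ for its Euclidean norm. The entrywise product is $\odot$, and $\mathbf 1_k$ is the $k$-th unit vector. We denote the largest eigenvalue of a matrix by $\lambda_{\max}$.

**Lemma 1.** *In a real inner product space, if $s\ge0$ and $\langle x,y\rangle\ge -s\|x\|\|y\|$, then $\|x+y\|^2\ge(1-s^2)\|x\|^2$.*

*Proof.* We have $\|x+y\|^2\ge(1-s^2)\|x\|^2+(\|y\|-s\|x\|)^2$. ∎

## III. Cyber-physical model of a heterogeneous grid

### A. Physical layer

The grid is a connected graph on buses $0,1,\dots,n$. Bus $0$ is the point of common coupling (PCC), with voltage $1$ per unit. Line $e$ is a series impedance $z_e=r_e+jx_e$.

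**Assumption 1.** All angles $\angle z_e$ lie in $[\alpha,\beta]$, where $0<\alpha\le\beta<\pi/2$.

We set
$$a=\tan\alpha,\qquad b=\tan\beta,\qquad \theta=\tfrac{\alpha+\beta}2,\qquad \Delta=\tfrac{\beta-\alpha}2 .$$
The analysis in [1] covers $\Delta=0$.

Let $A$ be the incidence matrix without the column of the PCC, and define
$$Y=A^T\operatorname{diag}(1/z_e)A,\qquad H=\Re Y,\qquad Z=Y^{-1}=R+jX .$$
The inverse exists because $H$ is positive definite. If $i\in\mathbb C^n$ are the injected currents, the voltages are $U=\mathbf 1+u$ with $u=Zi$.

There are $m$ microgenerators, whose buses are selected by the columns of $E\in\{0,1\}^{n\times m}$. The subscripts $G$ and $L$ refer to these buses and to the remaining load buses. Thus $u_G=E^Tu$, and $Z_G=R_G+jX_G=E^TZE$.

The input $q\in\mathbb R^m$ is the reactive power of the microgenerators. The disturbance $d\in\mathbb C^n$ is the conjugate of all other power injections, including demands at the generator buses. It is constant, arbitrary and unknown. The exact power flow equations are
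$$(\mathbf 1+\bar u)\odot i=d-jEq,\qquad u=Zi. \tag{1}$$
Voltage magnitudes are represented by $v_h=(|U_h|^2-1)/2$, for each microgenerator $h$.

### B. Cyber layer

The agents are the microgenerators and the PCC. They measure either the phasors $u_G$ or only the magnitudes $v$. Two agents are *neighbors* if some path joins them without meeting another agent. An $m\times m$ matrix is *local* if its off-diagonal entries vanish for all pairs that are not neighbors.

## IV. Approximated model and its properties

Except in Section VII-C, we use the first-order model of [1], [2]:
$$i=d-jEq,\qquad u=Zi,\qquad v=\Re u_G. \tag{2}$$
We need the Kron reductions [15] of the admittance network and of its conductances,
$$K=Y_{GG}-Y_{GL}Y_{LL}^{-1}Y_{LG}=Z_G^{-1},\qquad \Gamma=H_{GG}-H_{GL}H_{LL}^{-1}H_{LG}.$$
In general $\Gamma\ne\Re K$.

**Lemma 2.**

1. *$R$ is positive definite, and the line losses equal $i^*Ri=u^*Hu$.*
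2. *The symmetric matrix $T=R^{-1/2}XR^{-1/2}$ has spectrum in $[a,b]$, and $H^{-1}=R^{1/2}(I+T^2)R^{1/2}$.*
3. *$K$ and $\Gamma$ are local, and $w^*\Gamma w=\min\{u^*Hu: u_G=w\}$.*

*Proof.* The line currents $f=\operatorname{diag}(1/z_e)Au$ satisfy $i=A^Tf$, so $i^*Zi=\sum_e z_e|f_e|^2$. Since $R$ and $X$ are real and symmetric,
$$i^*Ri=\sum_e r_e|f_e|^2=u^*Hu,\qquad i^*Xi=\sum_e x_e|f_e|^2 .$$
This gives item 1 and the spectrum of $T$. From $Z^*HZ=R$ we get $H^{-1}=ZR^{-1}Z^*=R+XR^{-1}X$.

The matrices $Y_{LL}$ and $H_{LL}$ are block diagonal over the connected components of load buses, which gives locality. The last formula is the variational characterization of a Schur complement. ∎

From now on, $\mathbb C^n$ carries the real inner product $\langle i,i'\rangle=\Re(i^*Ri')$, so the losses are $\|i\|^2$. The changes of current that the agents can produce form the subspace
$$\mathcal S=\{-jE\delta:\delta\in\mathbb R^m\}.$$

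For $\varphi\in(0,\pi/2]$, define the measured signal
$$g=-\Im(e^{-j\varphi}u_G).$$
The law of [1] uses $g$ in place of half the loss gradient. For $\varphi=\pi/2$, the signal is $v$. In model (2),
$$g=Wq+\text{const},\qquad W=\cos\varphi\,R_G+\sin\varphi\,X_G\succ0 .$$
The next lemma bounds the error of this substitution.

**Lemma 3.** *Let*
$$s(\varphi)=\min_{\tau>0}\ \max_{k\in\{a,b\}}|1-\tau e^{-j\varphi}(1+jk)|,$$
*and let $\tau$ attain the minimum. Then $s(\varphi)<1$. For every current $i$, with signal $g$, and every $D=-jE\delta\in\mathcal S$,*
$$|\langle i,D\rangle-\tau\,\delta^Tg|\le s(\varphi)\|i\|\|D\|. \tag{3}$$

*Proof.* The numbers $e^{-j\varphi}(1+jk)$ have positive real part, so the minimum is attained and is less than $1$. Since $\delta^Tg=\Re(D^*e^{-j\varphi}Zi)$, the left side of (3) is
$$\big|\Re\big[(R^{1/2}D)^*\big(I-\tau e^{-j\varphi}(I+jT)\big)R^{1/2}i\big]\big| .$$
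The middle matrix is normal, with eigenvalues $1-\tau e^{-j\varphi}(1+jk)$ for some $k\in[a,b]$. Their modulus is convex in $k$, and is therefore at most $s(\varphi)$. ∎

## V. Optimal reactive power flow with unmonitored loads

Each microgenerator has nonempty closed intervals $\mathcal Q_h$ and $\mathcal V_h$ of admissible values, possibly unbounded. The ORPF problem is
$$J_{\rm opt}=\min_{q\in\mathcal F}J(q),\qquad J(q)=\|d-jEq\|^2,$$
$$\mathcal F=\{q:\ q_h\in\mathcal Q_h,\ v_h\in\mathcal V_h\ \text{for all }h\}.$$
We consider only disturbances for which $\mathcal F\neq\emptyset$.

**Definition 1.** A *strategy* chooses $q(t)$ from past inputs and measurements. It may be centralized and randomized, and it may know the grid and the limits. It *guarantees the factor* $\rho$ if, for every $d$,
$$\operatorname{dist}(q(t),\mathcal F)\to0\ \text{almost surely},\qquad \limsup_{t\to\infty}\mathbb E\,J(q(t))\le\rho J_{\rm opt}.$$
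The *price* is the least factor that a strategy guarantees.

The following assumption is used only in lower bounds on the price.

**Assumption 2.** All intervals $\mathcal Q_h$ and $\mathcal V_h$ contain $0$ in their interior.

**Theorem 1.** *Under Assumption 2, the prices for phasor and for magnitude measurements are*
$$\rho_{\rm ph}=\lambda_{\max}\big((R_G\Gamma R_G+X_G\Gamma X_G)^{-1}R_G\big),\qquad
\rho_{\rm mag}=\lambda_{\max}\big((X_G\Gamma X_G)^{-1}R_G\big).$$
*For arbitrary limits, these factors are guaranteed by minimizing $u_G^*\Gamma u_G$ and $v^T\Gamma v$, respectively, over $\mathcal F$.*

An optimal strategy therefore minimizes the smallest losses that are consistent with the measurements. The price does not depend on the limits.

**Corollary 1.** *We have $\rho_{\rm ph}=1$ if and only if the load rows of $YRE$ vanish. On a radial grid, this holds if and only if the X/R ratio changes only at agents along every path from the PCC to a microgenerator.*

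To state the next result, put two lines in the same *cell* if they are linked by a chain of lines that meet at load buses.

**Theorem 2.** *Over all grids satisfying Assumption 1,*
$$\max\rho_{\rm ph}=\frac1{1-s(\theta)^2}=\frac{\cos^2\theta}{\cos\alpha\cos\beta}=:\rho(\alpha,\beta),\qquad s(\theta)=\frac{\sin\Delta}{\cos\theta}, \tag{4}$$
$$\max\rho_{\rm mag}=\frac1{1-s(\pi/2)^2}=
\begin{cases}1+1/a^2,& a(b-a)\le2,\\[1mm] \dfrac{(a+b)^2}{4(ab-1)},& a(b-a)>2.\end{cases} \tag{5}$$
*Both maxima are attained by feeders with at most two lines. Moreover, if the angles in cell $c$ lie in $[\alpha_c,\beta_c]$, then $\rho_{\rm ph}\le\max_c\rho(\alpha_c,\beta_c)$.*

The proofs are in Appendix A. Notice that $\rho(\alpha,\beta)-1=\sin^2\Delta/(\cos\alpha\cos\beta)$ is of second order in the spread of the angles.

**Remark 1.** The constant (4) cannot be lowered by knowing the active generation and knowing that loads absorb active power. Take two lines in series, $z_1=e^{j\alpha}$ and $z_2=e^{j\beta}$, with a generator of active power $\cos\alpha$ at bus 2. A load drawing the current $z_1$ at bus 2 gives the same measurements as a load drawing $z_1+z_2$ at bus 1.

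In the first case $J_{\rm opt}=0$, so any finite guarantee forces the generator current to converge to $z_1$. In the second case, the generator current $z_1+jy$ causes losses
$$(\cos\alpha+\cos\beta)\big(1-2s(\theta)y+y^2\big).$$
Thus $y=0$ costs the factor (4). Scaling all currents down makes the limits inactive.

## VI. Two distributed feedback algorithms

### A. An algorithm based on dual ascent

Write $\mathcal F=\{q:\Phi q+\omega\le0\}$, with one row for each finite limit. The rows of $\Phi$ are rows of $\pm X_G$ for voltages and of $\pm I$ for powers. Each entry of $\Phi q+\omega$ is a violation that one agent measures.

Let $\nu\ge0$ be the vector of multipliers. Let $\lambda_h$ be the upper minus the lower voltage multiplier of agent $h$, and define $\mu_h$ in the same way for its power. Then $\Phi^T\nu=X_G\lambda+\mu$.

---

**Algorithm A.** Fix $\varphi\in(0,\pi/2]$, steps $\gamma,\eta>0$, and a symmetric gain $G\succ0$. At each iteration, the agents measure their voltages and execute, in order,
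$$\nu\leftarrow[\nu+\gamma(\Phi q+\omega)]_+,\qquad q\leftarrow q-\eta\,(Gg+\sin\varphi\,\lambda+G\mu). \tag{6}$$

---

Let $M=E^T(A^T\operatorname{diag}(1/|z_e|)A)^{-1}E$. With $\eta=1$ and $G=M^{-1}$, update (6) is the linearized synchronous algorithm of [1]. We call $M^{-1}$ the *original gain*, and $\sin\varphi\,X_G^{-1}$ the *reactance gain*. The two coincide when $\Delta=0$ and $\varphi=\theta$.

The original gain is always local. The reactance gain is local on radial grids, where $X_G^{-1}$ is the Kron reduction of the Laplacian with weights $1/x_e$.

### B. An algorithm based on the conductance network

The second algorithm is local on every grid, and it respects the power limits at all times.

---

**Algorithm B.** Each microgenerator stores a voltage reference $w_h\in\mathbb C$ and a multiplier $\xi_h\in\mathbb C$. At each iteration, the agents measure $u_G$ under the current input $q$ and compute
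$$\begin{aligned}
w^+&=\Pi_{\mathcal V}\big(w-\eta(\Gamma w+\bar K\xi)\big),\\
q^+&=\Pi_{\mathcal Q}\big(q-\eta\,\Im\xi\big),\\
\xi^+&=\xi+\gamma\big(K(2w^+-w-u_G)+2j(q^+-q)\big).
\end{aligned}$$
Here $\Pi_{\mathcal V}$ clips the real parts to the intervals $\mathcal V_h$, and $\Pi_{\mathcal Q}$ clips to the intervals $\mathcal Q_h$.

---

## VII. Convergence and loss analysis

### A. Algorithm A

**Theorem 3.** *Let $G$ be the reactance gain, or any positive definite gain if there are no voltage limits. Suppose that*
$$\kappa:=\|I-\eta G^{1/2}WG^{1/2}\|_2<1,\qquad \gamma\eta\,\lambda_{\max}(\Phi G\Phi^T)\le(1-\kappa)^2 .$$
*Then, from every initial condition, $q(t)$ converges to a point $\hat q\in\mathcal F$ with*
$$J(\hat q)\le J_{\rm opt}/(1-s(\varphi)^2).$$
*In particular, $\varphi=\theta$ attains the optimal constant (4), and $\varphi=\pi/2$ attains (5) using magnitudes only.*

The proof is in Appendix B. The step conditions hold if $\eta$, and then $\gamma$, are small enough. Without voltage limits, one can take $\varphi=\pi/2$ and a diagonal gain. Thus a purely local integral law, of the kind studied in [16], already has the best worst case among all strategies based on magnitudes.

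When there are voltage limits, the choice of gain matters.

**Theorem 4.** *For all $\alpha<\beta$ and $N\ge1$, there are a feeder with $2N+1$ lines and an agent at every bus, a set of limits, and a single load with the following property. Run Algorithm A with $\varphi=\theta$, the original gain, any $\gamma>0$ and any $\eta\in(0,1]$. Then every trajectory with $\operatorname{dist}(q(t),\mathcal F)\to0$ satisfies*
$$\lim_{t\to\infty}\frac{J(q(t))}{J_{\rm opt}}\ \ge\ \frac1{(2N+1)^2}\left(\frac{\sin\beta}{\sin\alpha}\right)^N .$$

The proof is in Appendix C, which also gives a version with a common voltage band. This feeder has $\rho_{\rm ph}=1$, so the failure is not caused by missing information.

### B. Algorithm B

**Proposition 1.** *If $1/\eta-\gamma(1+\|K\|_2^2)>\|\Gamma\|_2/2$, then under Algorithm B the input converges to the minimizer of $u_G^*\Gamma u_G$ over $\mathcal F$. Hence Algorithm B guarantees the factor $\rho_{\rm ph}$ on every grid.*

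*Proof.* We use the following case of [17, Thm. 3.1]. Let $F$ be convex with $\Lambda$-Lipschitz gradient, let $\mathcal X$ be closed and convex, and suppose that $\min\{F(x):x\in\mathcal X,\ Bx=d_0\}$ has a primal-dual solution. If $1/\eta-\gamma\|B\|_2^2>\Lambda/2$, then the iteration
$$x^+=\Pi_{\mathcal X}\big(x-\eta(\nabla F(x)+B^*\xi)\big),\qquad \xi^+=\xi+\gamma\big(B(2x^+-x)-d_0\big)$$
converges to such a solution.

Take $x=(w,q)$, $F=\frac12w^*\Gamma w$, $Bx=Kw+jq$ and $d_0=KE^TZd$, and let $\mathcal X$ encode the limits. With real Euclidean inner products, $B^*\xi=(\bar K\xi,\Im\xi)$ and $\|B\|_2^2\le1+\|K\|_2^2$.

By (2), $Ku_G+jq=d_0$ at every input. Hence the equality constraint says that $w=u_G$, and the iteration is Algorithm B. A primal-dual solution exists because the problem is a feasible convex quadratic program that is bounded below. ∎

### C. Equilibria of the exact model

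In the exact law of [1], the term $-Gg$ of (6) is replaced by $\Im(e^{-j\theta}\bar U_G\odot Gu_G)$, and the multipliers integrate the exact violations. Let $\ell=\max_k(H^{-1})_{kk}$. On a radial grid, $\ell$ is the largest sum of $|z_e|^2/r_e$ along a path from the PCC.

**Theorem 5.** *There is a constant $C$, depending only on $\alpha$ and $\beta$, such that the following hold on every grid.*

1. *Consider an equilibrium of (1) under the exact law, with $\varphi=\theta$ and the reactance gain. Let $\hat J$ be its losses, and suppose that $\varepsilon=(\ell\hat J)^{1/2}\le1$. Consider any solution of (1), with the same $d$, that meets the power limits and meets the voltage limits with margin $C\varepsilon^2$. Its losses are at least*
$$\big(1-(s(\theta)+C\varepsilon)^2\big)\hat J .$$
*No margin is needed if $\lambda=0$ at the equilibrium.*
2. *Let Assumption 2 hold and let $\rho_{\rm ph}>1$. Consider any time-invariant controller, with input $u_G$ and output $q$, that has an equilibrium with $u_G=0$ and $q=0$. Along a sequence of disturbances tending to $0$, the exact closed loop has equilibria whose losses are $\rho_{\rm ph}+o(1)$ times those of a feasible solution of (1).*

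The proof is in Appendix D. The parameter $\varepsilon$ measures the loading of the grid, and it bounds every voltage deviation $|u_k|$.

## VIII. Numerical values

The table evaluates (4) and (5) for the two X/R ranges simulated in [1].

| X/R range | $\theta$ | Phasors | Magnitudes |
|---|---|---|---|
| $[0.5,\,0.67]$ (IEEE 37) | $30.2^\circ$ | $1.0054$ | $5$ |
| $[0.36,\,2.6]$ | $44.4^\circ$ | $1.512$ | $8.72$ |

In the first range, Algorithm A with the reactance gain is within $0.54\%$ of the optimum for every grid and every demand. In the second range, the near-optimal behavior observed in [1] cannot hold on all grids for any controller.

For the original gain, the bound of Theorem 4 exceeds $5$ with $101$ lines in the first range. It exceeds $57$ with $21$ lines in the second.

## IX. Conclusions

Homogeneity plays two roles in [1]. It makes the loss gradient observable, and without it a price must be paid, which we have computed exactly. It also aligns the gain with the voltage sensitivities, and this can be restored by computing the gain from the reactances.

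Our convergence results concern synchronous updates in the approximated model. For the exact model we have treated equilibria only, which leaves out strategies that keep probing the nonlinearity. The lower bounds allow loads of any power factor, so prior knowledge of the power factors may reduce the price.

## Appendix A. Proof of Theorems 1 and 2 and of Corollary 1

*Proof of Theorem 1.* Let $\mathcal N$ be the real subspace of currents that give zero measurement, and let $P$ be the orthogonal projector onto $\mathcal N^\perp$. Then $\|Pi\|^2$ is the least loss among currents with the same measurement as $i$. By Lemma 2, it equals $u_G^*\Gamma u_G$ for phasors. For magnitudes we also minimize over $\Im u_G$, and obtain $v^T\Gamma v$.

The current $D=-jE\delta$ has $\|D\|^2=\delta^TR_G\delta$ and produces $u_G=(X_G-jR_G)\delta$. In both cases, the eigenvalue in the theorem is therefore
$$\max_{D\in\mathcal S\setminus\{0\}}\frac{\|D\|^2}{\|PD\|^2}=\frac1{1-\sigma^2},\qquad \sigma:=\max_{D\in\mathcal S,\ \|D\|=1}\|(I-P)D\| . \tag{7}$$
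We have $\sigma<1$ because $X_G\Gamma X_G\succ0$.

*Upper bound.* The measurement is affine in $q$ with known slope. One measurement therefore determines $\mathcal F$ and the strictly convex quadratic $q\mapsto\|P(d-jEq)\|^2$. Let $\hat q$ be its minimizer over $\mathcal F$, with current $\hat\imath$.

For $q\in\mathcal F$, put $D=-jE(q-\hat q)$. Optimality gives $\langle\hat\imath,PD\rangle\ge0$, so
$$\langle\hat\imath,D\rangle\ge\langle\hat\imath,(I-P)D\rangle\ge-\sigma\|\hat\imath\|\|D\| .$$
Lemma 1 yields $J(q)\ge(1-\sigma^2)J(\hat q)$.

*Lower bound.* The case $\sigma=0$ is trivial. Otherwise, let the unit vector $D$ attain $\sigma$, and put $i^\circ=(I-P)D\in\mathcal N$. Then $\|i^\circ\|^2=\langle i^\circ,D\rangle=\sigma^2$, and hence
$$\|i^\circ-\sigma^2D\|^2=(1-\sigma^2)\|i^\circ\|^2. \tag{8}$$

Consider the disturbances $d_\pm=\pm\epsilon i^\circ$. For small $\epsilon$, the inputs with $-jEq=\mp\epsilon\sigma^2D$ are feasible by Assumption 2. Both optimal values are thus at most $(1-\sigma^2)\epsilon^2\|i^\circ\|^2$.

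The two disturbances give identical measurements under every input. Any strategy therefore produces the same $q(t)$ in both cases, for each outcome of its random choices. By the parallelogram law,
$$J_+(q(t))+J_-(q(t))\ge2\epsilon^2\|i^\circ\|^2 .$$
Taking expectations and upper limits shows that every guaranteed factor is at least $1/(1-\sigma^2)$. ∎

*Proof of Corollary 1.* By (7), $\rho_{\rm ph}=1$ if and only if $\mathcal S\perp\mathcal N$. Here $\mathcal N=\{Yu:u_G=0\}$ is a complex subspace, so the condition reads $E^TRYu=0$ whenever $u_G=0$. Transposing gives the first claim.

On a radial grid, the potential $R\mathbf 1_h$ increases by $r_e$ on each line of the path from the PCC to $h$, and is constant across the other lines. Hence $YR\mathbf 1_h$ vanishes at load buses off this path. At a load bus between consecutive lines $e,e'$ of the path, it equals $r_e/z_e-r_{e'}/z_{e'}$. This is zero exactly when the two X/R ratios agree. ∎

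*Proof of Theorem 2.* Take $\varphi=\theta$ for phasors and $\varphi=\pi/2$ for magnitudes. Then $g=0$ on $\mathcal N$, so (3) gives $\sigma\le s(\varphi)$. We first bound $s(\varphi)$ from above, and then exhibit grids that meet the bounds.

For $\varphi=\theta$, choose $\tau=\cos\alpha\cos\beta/\cos\theta$. The two moduli in Lemma 3 are
$$\frac{|\cos\theta\,e^{\pm j\Delta}-\cos(\theta\pm\Delta)|}{\cos\theta}=\frac{\sin\Delta\,|\sin\theta+j\cos\theta|}{\cos\theta}=\frac{\sin\Delta}{\cos\theta}.$$
Since $\cos^2\theta-\sin^2\Delta=\cos\alpha\cos\beta$, this gives the upper bound in (4).

For $\varphi=\pi/2$, the squared moduli are $(1-\tau k)^2+\tau^2$.

- If $a(b-a)\le2$, choose $\tau=a/(1+a^2)$. Then $\tau(a+b)\le2$, so the larger value occurs at $k=a$ and equals $1/(1+a^2)$.
- Otherwise choose $\tau=2/(a+b)$. Both values then equal $1-4(ab-1)/(a+b)^2$.

This gives the upper bound in (5).

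Now take two lines in series, with X/R ratios $a$ and $b$, resistances $r_1+r_2=1$, and one microgenerator at the end. Put $k=r_1a+r_2b$. Then $R_G=1$, $X_G=k$, and
$$\Gamma^{-1}=\sum_e|z_e|^2/r_e=1-ab+(a+b)k .$$
Theorem 1 gives
$$\rho_{\rm ph}=\frac{1-ab+(a+b)k}{1+k^2},\qquad \rho_{\rm mag}=\frac{1-ab+(a+b)k}{k^2}.$$
The choice $k=\tan\theta$ attains (4). The choice $k=a$, which is a single line, attains the first case of (5). In the second case, $k=2(ab-1)/(a+b)$ lies in $(a,b)$ and attains the bound. As $\sigma\le s(\varphi)$, these examples also show that our bounds on $s(\varphi)$ are equalities.

For the last claim, let $i\in\mathcal N$ and $D\in\mathcal S$ have line currents $f$ and $f'$. The voltage $Zi$ vanishes at the agents, and $D$ vanishes at the load buses. Summation by parts over a cell $c$ therefore gives $\sum_{e\in c}z_ef_e\bar f'_e=0$.

By the computation above, there is $\zeta_c\in\mathbb C$ with $|1-\zeta_cz_e/r_e|\le s_c$ on $c$, where $1/(1-s_c^2)=\rho(\alpha_c,\beta_c)$. Hence
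$$|\langle i,D\rangle|=\Big|\Re\sum_c\sum_{e\in c}(r_e-\zeta_cz_e)f_e\bar f'_e\Big|\le\big(\max_cs_c\big)\|i\|\|D\| ,$$
and so $\sigma\le\max_cs_c$. ∎

## Appendix B. Proof of Theorem 3

Under either hypothesis on $G$, the primal update is $q\leftarrow q-\eta G(g+\Phi^T\nu)$. The signal $g$ is the gradient of a quadratic with Hessian $W\succ0$. Let $\hat q$ minimize this quadratic over $\mathcal F$, with multiplier $\hat\nu$, signal $\hat g$ and current $\hat\imath$.

*Losses.* For $q\in\mathcal F$, we have $(q-\hat q)^T\hat g\ge0$. By (3), the vector $D=-jE(q-\hat q)$ satisfies $\langle\hat\imath,D\rangle\ge-s(\varphi)\|\hat\imath\|\|D\|$. Lemma 1 gives $J(q)\ge(1-s(\varphi)^2)J(\hat q)$.

*Convergence.* In this part, $|\cdot|$ is the Euclidean norm. Define
$$x_t=G^{-1/2}(q(t)-\hat q),\qquad y_t=\nu(t)-\hat\nu,\qquad \tilde W=G^{1/2}WG^{1/2},\qquad B=\Phi G^{1/2},$$
and the increments $p_t=x_{t+1}-x_t$ and $e_t=y_{t+1}-y_t$. Since $\hat g+\Phi^T\hat\nu=0$,
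$$p_t=-\eta(\tilde Wx_t+B^Ty_{t+1}). \tag{9}$$

The projection in (6) gives $(e_t-\gamma(\Phi q(t)+\omega))^Ty_{t+1}\le0$. Complementary slackness gives $(\Phi\hat q+\omega)^Ty_{t+1}\le0$. Together they yield $e_t^Ty_{t+1}\le\gamma x_t^TB^Ty_{t+1}$. Substituting (9), we obtain
$$|y_{t+1}|^2-|y_t|^2+|e_t|^2\le\frac\gamma\eta\big(|x_t|^2-|x_{t+1}|^2+|p_t|^2\big)-2\gamma x_t^T\tilde Wx_t. \tag{10}$$

For $t\ge1$, equation (9) also gives $p_t=(I-\eta\tilde W)p_{t-1}-\eta B^Te_t$. By convexity of the square,
$$|p_t|^2\le\kappa|p_{t-1}|^2+\frac{\eta^2\|B\|_2^2}{1-\kappa}|e_t|^2 .$$
Summing, and using the condition on $\gamma$, we find for every $t_1$ that
$$\frac\gamma\eta\sum_{t=0}^{t_1}|p_t|^2\le\frac{\gamma|p_0|^2}{\eta(1-\kappa)}+\sum_{t=0}^{t_1}|e_t|^2 .$$
We insert this in the sum of (10) over $0\le t\le t_1$. The terms $|e_t|^2$ cancel, and
$$2\gamma\sum_{t=0}^{t_1}x_t^T\tilde Wx_t\le|y_0|^2+\frac\gamma\eta\Big(|x_0|^2+\frac{|p_0|^2}{1-\kappa}\Big).$$
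The right side does not depend on $t_1$, so $x_t\to0$. ∎

## Appendix C. Proof of Theorem 4

Let $n=2N+1$ and $\chi=(\sin\alpha/\sin\beta)^{1/2}<1$. Line $k$ joins buses $k-1$ and $k$, and
$$z_k=e^{j\alpha}\quad(k\text{ odd}),\qquad z_k=\chi e^{j\beta}\quad(k\text{ even}).$$
The ratio of an odd line to an even line is thus $\chi$ for reactances and $1/\chi$ for impedance magnitudes.

At even buses, set $\mathcal Q_h=\mathcal V_h=\{0\}$. At odd buses there are no limits. The only load is a unit reactive demand at bus $2N$, so $d=j\mathbf 1_{2N}$.

Let $Q_k$ be the net reactive injection at buses $k,\dots,n$. With $v_0=g_0=0$, model (2) gives
$$v_k-v_{k-1}=x_kQ_k,\qquad g_k-g_{k-1}=\cos\Delta\,|z_k|Q_k,\qquad J=\sum_kr_kQ_k^2 .$$

The limits require $Q_{2l}=-\chi Q_{2l-1}$ for $1\le l\le N$, together with $Q_{2l+1}=Q_{2l}$ for $1\le l<N$ and $Q_n=Q_{2N}+1$. Hence $\mathcal F$ is the line
$$Q_k=c\,(-\chi)^{\lfloor k/2\rfloor}+(\mathbf 1_n)_k,\qquad c\in\mathbb R. \tag{11}$$
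On this line $Q\neq0$, and the point $c=0$ shows that $0<J_{\rm opt}\le\cos\alpha$.

Define $\delta\in\mathbb R^n$ by $\sum_{l\ge k}\delta_l=F_k$, where $F_k=(-1/\chi)^{\lfloor k/2\rfloor}$. Then $\delta$ vanishes at even buses. So does $M\delta$, because its increment across line $k$ is $|z_k|F_k$, and $F_{2l-1}+\chi F_{2l}=0$.

The multipliers $\lambda$ and $\mu$ are supported on even buses. Multiplying the primal update by $\delta^TM$ therefore gives
$$\delta^TM\big(q(t+1)-q(t)\big)=-\eta\,\delta^Tg(t).$$
On this feeder $W=\cos\Delta\,M$, so
$$\delta^Tg(t+1)=(1-\eta\cos\Delta)\,\delta^Tg(t),$$
and $\delta^Tg(t)\to0$. On the line (11),
$$\delta^Tg=\cos\Delta\sum_k|z_k|F_kQ_k=\cos\Delta\Big(c\sum_k|z_k|+(-1/\chi)^N\Big).$$
An asymptotically feasible trajectory thus converges to the point of (11) where this expression vanishes. At that point $|c|\ge\chi^{-N}/n$, and the first line alone dissipates
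$$c^2\cos\alpha\ge\chi^{-2N}J_{\rm opt}/n^2 .\qquad∎$$

**Remark 2.** The example does not depend on the intervals being single points. If they are slightly widened, $\delta^Tg(t)$ still tends to $0$ and $\mathcal F$ stays uniformly close to the line (11). The bound then holds with an arbitrarily small correction.

**Remark 3.** A common voltage band $[-w,w]$, as in [1], also suffices. Remove the agents from the even buses. Attach to each even bus two laterals of impedance $\Theta e^{j\theta}$, ending in agents with $\mathcal Q_h=\{0\}$ and active injections $\pm w/(\Theta\cos\theta)$.

These laterals force $v=0$ at the even bus, send no net current into the feeder, and add losses $2Nw^2/(\Theta\cos\theta)$. Both $\delta$, extended by zero, and $M\delta$ vanish at the new agents. Hence every fixed point either is the point found above or has $|v_k|=w$ at an odd bus. In the second case, its losses are at least $w^2/\sum_k(|z_k|^2/r_k)$.

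Choosing $w$ large, and then $\Theta$ large, gives the bound for every fixed point, up to an arbitrarily small correction. Rescaling all injections then gives any desired $w$.

## Appendix D. Proof of Theorem 5

Write $\|w\|_H^2=w^*Hw$. By the Cauchy–Schwarz inequality, $\|w\|_\infty\le\sqrt\ell\,\|w\|_H$.

**Lemma 4.** *With $c_0=2\cos\alpha/\cos\beta$, we have $\|w\odot i\|\le c_0\sqrt\ell\,\|w\|_H\|i\|$ for all $w,i\in\mathbb C^n$.*

*Proof.* The square of $\|\cdot\|_H$ is a weighted sum of squared differences across lines, with value $0$ at the PCC. The product rule for differences gives
$$\|w\odot\psi\|_H\le\|w\|_\infty\|\psi\|_H+\|\psi\|_\infty\|w\|_H\le2\sqrt\ell\,\|w\|_H\|\psi\|_H .$$
The same holds for $\bar w$. By duality, multiplication by $w$ obeys the same bound in the norm of $H^{-1}$. By Lemma 2, that norm lies between $\|\cdot\|/\cos\alpha$ and $\|\cdot\|/\cos\beta$. ∎

*Proof of item 1.* Hats denote the equilibrium, and $(q,i,u,v)$ is the competing solution. We may assume that $\|i\|\le\|\hat\imath\|$. Then $\sqrt\ell\,\|u\|_H\le\sqrt\ell\,\|\hat u\|_H=\varepsilon$.

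Put $\delta=q-\hat q$, $D=-jE\delta$ and $x=i-\hat\imath$. Subtracting the two instances of (1) gives
$$D=x+\bar u\odot x+\overline{Zx}\odot\hat\imath .$$
Since $\|Zx\|_H=\|x\|$, Lemma 4 yields
$$\|D-x\|\le2c_0\varepsilon\|x\|. \tag{12}$$

Next, $\Re(ZD)_G=X_G\delta$, so that, entrywise,
$$v-\hat v-X_G\delta=\Re\big(Z(x-D)\big)_G+\tfrac12\big(|u_G|^2-|\hat u_G|^2\big).$$
As $\|x\|\le2\|\hat\imath\|$, each entry has modulus at most $(4c_0+\frac12)\varepsilon^2$. If $C\ge4c_0+\frac12$, the margin ensures that $\hat v+X_G\delta$ meets the voltage limits. Complementary slackness at the equilibrium then gives
$$\lambda^TX_G\delta\le0,\qquad\mu^T\delta\le0. \tag{13}$$
If $\lambda=0$, the first inequality needs no margin.

Let $y=EX_G^{-1}\hat u_G$. We have
$$a\|y\|^2\le y^*Xy=y^*Z\hat\imath\le\|y\|\|\hat\imath\|/\cos\beta ,$$
so $\|y\|\le\|\hat\imath\|/(a\cos\beta)$. The equilibrium condition of the primal update, multiplied by $G^{-1}$, is
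$$\hat g+X_G\lambda+\mu=E^TX\,\Im\big(e^{-j\theta}\,\overline{\hat u}\odot y\big).$$
Multiply it by $\delta^T$, and use (13), $\|T\|_2\le b$ and Lemma 4. This gives
$$\delta^T\hat g\ge-c_1\varepsilon\|\hat\imath\|\|D\|,\qquad c_1=\frac{bc_0}{a\cos\beta}.$$

Inequality (3) holds for every current vector. Applying it with $\tau=\cos\alpha\cos\beta/\cos\theta\le1$, we get
$$\langle\hat\imath,D\rangle\ge-(s(\theta)+c_1\varepsilon)\|\hat\imath\|\|D\| .$$
By (12),
$$\langle\hat\imath,x\rangle\ge-\big[(s(\theta)+c_1\varepsilon)(1+2c_0\varepsilon)+2c_0\varepsilon\big]\|\hat\imath\|\|x\| .$$
For $\varepsilon\le1$, the bracket is at most $s(\theta)+C\varepsilon$, with $C=c_1(1+2c_0)+4c_0+\frac12$. Lemma 1 concludes the proof. ∎

*Proof of item 2.* Take $D$, $\sigma$ and $i^\circ$ from Appendix A, for phasor measurements. Let $\Psi(i)=i+\overline{Zi}\odot i$, so that (1) reads $\Psi(i)=d-jEq$. Set $d=\Psi(\epsilon i^\circ)$.

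The current $\epsilon i^\circ$ solves (1) with $q=0$, and it gives $u_G=0$ exactly. Together with the equilibrium state of the controller, it is therefore an equilibrium of the closed loop. Its losses are $\epsilon^2\|i^\circ\|^2$.

The map $\Psi$ is smooth over the reals, with identity derivative at $0$. By the inverse function theorem, the input with $-jEq=-\epsilon\sigma^2D$ admits a solution
$$i=\epsilon(i^\circ-\sigma^2D)+O(\epsilon^2).$$
This solution is feasible for small $\epsilon$, by Assumption 2. By (8), the ratio of the two losses tends to $1/(1-\sigma^2)=\rho_{\rm ph}$. ∎
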